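\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{Rule}{Rule}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PC}{\mathcal{P}_C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp error tolerances for the subgradient method\\ with feasible inexact projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how inexact the projections may be in the subgradient method of Aguiar, Ferreira and Prudente. For exogenous stepsizes $\alpha_k$ and a relative error tolerance that contains theirs, we give a necessary and sufficient condition for convergence of the iterates. The condition admits error bounds that are not summable, and it is specific to finite dimension. For the original tolerance, the restrictions $\theta,\lambda<1/2$ on the forcing parameters become $\theta+\lambda<1$, which is best possible, and we find the critical exponent at which $\theta_k+\lambda_k$ may approach $1$. On the whole original range of parameters we also find the best constant in the iteration-complexity bound and the exact threshold for Polyak's stepsizes. Finally, carrying the projection residual to the next iteration permits arbitrary errors $\delta_k\to0$ with $\sum\alpha_k\delta_k<\infty$. On a compact set, one Frank--Wolfe step per iteration then suffices.
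\end{abstract}

\section{Introduction}

The projected subgradient method minimizes a convex function $f:\R^n\to\R$ over a closed convex set $C$ by alternating a subgradient step with a projection; see \cite{AIS,CL,Polyak,Shor}. The projection is often the expensive part, and it is then computed approximately. Aguiar, Ferreira and Prudente \cite{AFP} proposed the \emph{Subgradient-InexP method}, which accepts $w\in C$ as a projection of $v$, relative to the current iterate $u$, when
\begin{equation}\label{eq:old}
\ip{v-w}{z-w}\le\gamma\|v-u\|^2+\theta\|w-v\|^2+\lambda\|w-u\|^2\qquad\forall z\in C.
\end{equation}
They later used relative tolerances for smooth problems as well \cite{AFP2}. Their main theorem \cite[Theorem~7]{AFP} concerns normalized steps with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, and $\epsilon_k$-subgradients with $\epsilon_k\le\mu\alpha_k$. If $\gamma_k$ is bounded and $\theta_k,\lambda_k$ stay below a constant smaller than $1/2$, then $\liminf_k f(x_k)$ is the optimal value, and $\{x_k\}$ converges to a solution whenever one exists.

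Our aim is to replace these sufficient conditions by sharp ones. We obtain four results.
\begin{enumerate}
\item We add a first-order term $\omega_k\|w-v\|$ to the right side of \eqref{eq:old}. When $\sup_k(\theta_k+\lambda_k)<1$, the conclusions above hold for all problems \emph{if and only if} $\sum\alpha_k\epsilon_k<\infty$, $\sum\gamma_k\alpha_k^2<\infty$, and a certain union of triangles of heights $\omega_k$ has finite area (Theorem~\ref{th:main}). For nonincreasing $\omega_k$ the last condition means $\sum\alpha_k\omega_k<\infty$. For $\alpha_k\sim1/k$, the left side of \eqref{eq:old} is thus allowed to reach the order $1/\log^4k$, as against $1/k^2$ in \cite{AFP}.
\item For the unchanged method with constant forcing parameters, the main theorem of \cite{AFP} holds exactly when $\theta+\lambda<1$. With $\alpha_k=(k+1)^{-p}$ and $1-\theta_k-\lambda_k=(k+1)^{-\ell}$, it holds for $\ell<2p-1$ and can fail for $\ell>2p-1$ (Theorem~\ref{th:old}, Propositions~\ref{ex:one} and~\ref{ex:exp}). Summing the worst-case error of each iteration would give only $\ell<p-1/2$.
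\item We replace the constant $\nu=(1+2\gamma)/(1-2\lambda)$ of \cite{AFP} by an explicit $\nu_*\le\nu$, and the range $\beta<1/(\nu+2\mu)$ for Polyak's stepsizes by $\beta<2/(\nu_*+2\mu)$. For $\theta\le1/2$, neither the resulting complexity constant nor this threshold can be improved (Theorems~\ref{th:compl} and~\ref{th:polyak}, Proposition~\ref{ex:cycle}).
\item If most of the residual $v-w$ is retained for the next iteration, any feasible point within distance $\delta_k$ of the projection is acceptable, provided that $\delta_k\to0$ and $\sum\alpha_k\delta_k<\infty$. The inner solver can then be stopped after one step (Theorem~\ref{th:res}, Corollary~\ref{co:fw}).
\end{enumerate}

Convergence under summable errors is classical; see \cite{CL,Kiwiel} for approximate subgradients and \cite{LPT} for approximate projections. In particular, the sufficiency of the two series conditions in item~1 is a standard quasi-Fej\'er argument. The main new tool is Lemma~\ref{le:block}, which shows that large projection errors cannot occur often. It compares the iterates with a relative interior point whose depth is adapted to a block of iterations. The use of an interior ball to bound the total size of normal corrections comes from the theory of reflected processes \cite{Tanaka,Cepa}. To our knowledge, the area condition and the thresholds above are new.

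The recursion in item~4 is a step along Robinson's normal map \cite{Robinson}, used with exact proximal steps in \cite{MQ}. Its potential function is that of dual averaging \cite{Nesterov,JKM}, and following a slowly moving projection by single Frank--Wolfe steps is an idea of Hazan and Kale \cite{HK}. Our contribution there is convergence of the whole sequence under nonsummable errors. The iterates of the Frank--Wolfe algorithm itself need not converge \cite{BCP}. The methods of \cite{TJNO,AN} pursue a different goal: they reach a prescribed accuracy in value with few oracle calls, using subgradients outside $C$. We do not claim to improve their oracle counts.

Section~\ref{sec:not} fixes notation and introduces the area condition. Section~\ref{sec:method} states the method, and Section~\ref{sec:an} analyzes it. Section~\ref{sec:ex} treats truncated inner solvers and gives the remaining sharpness examples. Section~\ref{sec:con} lists what is left open.

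\section{Notation and definitions}\label{sec:not}

Throughout, $C\subset\R^n$ is nonempty, closed and convex, $f:\R^n\to\R$ is convex, and the problem is
\[
\min\{f(x):x\in C\}.
\]
Its infimum is $f^*\ge-\infty$, and its solution set $\Omega^*$ may be empty. We write $P_C$ for the exact projection and
\[
\partial_\epsilon f(x):=\{s:\ f(y)\ge f(x)+\ip{s}{y-x}-\epsilon\ \ \forall y\in\R^n\}.
\]
Taking $y=x+s/\|s\|$ shows that these sets are uniformly bounded when $x$ and $\epsilon$ range over bounded sets.

Let $L$ be the subspace parallel to the affine hull of $C$. A point $y\in C$ \emph{has depth} $r\ge0$ if $y+h\in C$ for all $h\in L$ with $\|h\|\le r$. Since the relative interior of $C$ is nonempty, some point has positive depth. We use the deterministic case of the Robbins--Siegmund lemma \cite{RS}.

\begin{lemma}\label{le:RS}
Let $U_k,W_k,b_k,e_k\ge0$ satisfy $U_{k+1}\le(1+b_k)U_k-W_k+e_k$ for all large $k$, with $\sum(b_k+e_k)<\infty$. Then $\{U_k\}$ converges and $\sum W_k<\infty$.
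\end{lemma}

Fix a sequence $\{\alpha_k\}_{k\ge0}$ with
\begin{equation}\label{eq:alpha}
\alpha_k>0,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,
\end{equation}
and put $T_k:=\sum_{j<k}\alpha_j$.

\begin{definition}
The \emph{area} of a nonnegative sequence $\{\omega_k\}$ is
\[
\A(\{\omega_k\}):=\int_0^\infty H(t)\,dt,\qquad H(t):=\sup_k\max\{0,\ \omega_k-|t-T_k|\}.
\]
\end{definition}

This is the area, in the half-plane $t\ge0$, of the union of the isosceles triangles with bases $[T_k-\omega_k,T_k+\omega_k]$ and heights $\omega_k$.

\begin{lemma}\label{le:area}
Write $\A=\A(\{\omega_k\})$.
\begin{enumerate}
\item[(i)] $\A\le\sum\omega_k^2$. If $\{\omega_k\}$ is nonincreasing, then $\A<\infty$ if and only if $\sum\alpha_k\omega_k<\infty$.
\item[(ii)] If $\A<\infty$, there are indices $0=k_0<k_1<\cdots$ and numbers $h_m>0$ with $\sum h_m^2<\infty$ such that $T_{k_{m+1}}-T_{k_m}\le h_m$, and $\omega_k\le h_m$ for $k_m\le k<k_{m+1}$.
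\item[(iii)] If $\A=\infty$ and $J_k:=\min\{1,\omega_k\}/2$, there is an index set $K$ such that $\sum_{k\in K}J_k^2=\infty$, and $T_{k'}\ge T_{k+1}+J_k$ for all $k<k'$ in $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The $k$th triangle has area $\omega_k^2$. Since $H\ge\omega_k-\alpha_k$ on $[T_k,T_{k+1}]$, we have $\sum\alpha_k\omega_k\le\A+\sum\alpha_k^2$. In the nonincreasing case, $H\le\omega_0$ everywhere and $H\le\omega_k$ on $[T_k+\omega_0,T_{k+1}+\omega_0]$. Hence $\A\le\omega_0^2+\sum\alpha_k\omega_k$.

(ii) The function $H$ is a supremum of $1$-Lipschitz functions and is finite somewhere, so it is finite and $1$-Lipschitz. Given $k_m$, let $g_m:=H(T_{k_m})$, and let $k_{m+1}$ be the first $k$ with $T_k>T_{k_m}+g_m/2$. On the disjoint intervals $[T_{k_m},T_{k_m}+g_m/2]$ we have $g_m/2\le H\le3g_m/2$. Therefore $\sum g_m^2\le4\A$. Since $\omega_k\le H(T_k)$, the numbers $h_m:=3g_m/2+\alpha_{k_{m+1}-1}$ have the required properties.

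(iii) If $\omega_k\not\to0$, take a sufficiently sparse subsequence on which $\omega_k$ is bounded away from zero. Suppose that $\omega_k\to0$. The triangles with $\omega_k<2\alpha_k$ have finite total area, so the union of the others has infinite area. List the others by nonincreasing height, and keep a triangle if its base is disjoint from the bases already kept. Let $K$ be the set of kept indices. The base of each listed triangle meets that of a kept triangle $k$ of at least the same height, so the listed triangle lies in $[T_k-3\omega_k,T_k+3\omega_k]\times[0,\omega_k]$. Hence $\sum_K\omega_k^2=\infty$, and so $\sum_KJ_k^2=\infty$. For $k<k'$ in $K$ we have $T_{k'}>T_k+\omega_k\ge T_{k+1}+\omega_k/2$.
\end{proof}

\section{Subgradient-InexP method}\label{sec:method}

We first enlarge the set of inexact projections used in \cite{AFP}.

\begin{definition}\label{def:proj}
Given forcing parameters $\gamma,\theta,\lambda,\omega\ge0$, let
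\[
\varphi(u,v,w):=\gamma\|v-u\|^2+\theta\|w-v\|^2+\lambda\|w-u\|^2+\omega\|w-v\|.
\]
The set of \emph{feasible inexact projections} of $v\in\R^n$ relative to $u\in C$ is
\[
\PC(\varphi,u,v):=\{w\in C:\ \ip{v-w}{z-w}\le\varphi(u,v,w)\ \ \forall z\in C\}.
\]
\end{definition}

\begin{remark}
This set contains $P_C(v)$ and grows with each parameter. For $\omega=0$ it contains every point accepted in \cite{AFP}. The new term, taken alone, accepts $w\ne v$ when $w$ is within distance $\omega$ of the supporting hyperplane of $C$ with outer normal $v-w$.
\end{remark}

In the next three lemmas $u,w\in C$, and
\[
a:=v-u,\qquad d:=w-u,\qquad q:=v-w=a-d,\qquad\sigma:=1-\theta-\lambda.
\]
For every $x\in\R^n$ we have the identity
\begin{equation}\label{eq:id}
\|w-x\|^2=\|v-x\|^2-\|q\|^2+2\ip{q}{x-w}.
\end{equation}

\begin{lemma}\label{le:size}
If $\sigma>0$ and $w\in\PC(\varphi,u,v)$, then
\[
\varphi(u,v,w)\le2(1+\gamma)\|a\|^2+2\|q\|^2+\omega\|q\|,\qquad
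\|q\|^2\le\frac{3(1+\gamma)}{\sigma^2}\|a\|^2+\frac{2\omega}{\sigma}\|q\|.
\]
\end{lemma}

\begin{proof}
The first inequality follows from $\|d\|^2\le2\|a\|^2+2\|q\|^2$ and $\theta+\lambda<1$. Put $b:=\sqrt{1+\gamma}\,\|a\|$. Taking $z=u$ in Definition~\ref{def:proj} gives
\[
\sigma\|q\|^2\le(\gamma+\lambda)\|a\|^2+(1-2\lambda)\ip{q}{a}+\omega\|q\|\le b^2+b\|q\|+\omega\|q\|.
\]
Now use $b\|q\|\le\sigma\|q\|^2/2+b^2/(2\sigma)$ and $\sigma\le1$.
\end{proof}

In the distance to a sufficiently deep point, a first-order tolerance enters with the favorable sign.

\begin{lemma}\label{le:deep}
Let $e,\omega\ge0$, and suppose that $\ip{q}{z-w}\le E:=e+\omega\|q\|$ for all $z\in C$. If $y$ has depth $r\ge2\omega$, then
\[
\|w-y\|^2+2E\le\|v-y\|^2+4e+2r\|a\|.
\]
\end{lemma}

\begin{proof}
Let $q_L$ be the orthogonal projection of $q$ onto $L$. Since $q=a-d$ and $d\in L$, we have $\|q-q_L\|\le\|a\|$. Maximizing over $z=y+h$ with $h\in L$ and $\|h\|\le r$ gives
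\[
\ip{q}{y-w}\le E-r\|q_L\|\le E-r\|q\|+r\|a\|\le-E+2e+r\|a\|,
\]
because $r\|q\|\ge2\omega\|q\|=2E-2e$. Substitute this in \eqref{eq:id}.
\end{proof}

For $\omega=0$ and $\sigma>0$, define
\begin{equation}\label{eq:nu}
\psi(\tau):=\gamma+\theta+(1-2\theta)\tau-\sigma\tau^2,\qquad
\nu_*:=\max\{\tau^2+2\psi(\tau):\ \tau\in\R,\ \psi(\tau)\ge0\}.
\end{equation}

\begin{lemma}\label{le:nu}
Let $\omega=0$ and $\sigma>0$. Then $w\in\PC(\varphi,u,v)$ if and only if
\begin{equation}\label{eq:Psi}
\ip{a-d}{z-u}\le\Psi:=(\gamma+\theta)\|a\|^2+(1-2\theta)\ip{a}{d}-\sigma\|d\|^2\qquad\forall z\in C.
\end{equation}
In that case, $\|w-x\|^2\le\|u-x\|^2+2\ip{a}{u-x}+\nu_*\|a\|^2$ for all $x\in C$.
\end{lemma}

\begin{proof}
Adding $\ip{q}{d}$ to both sides of the inequality in Definition~\ref{def:proj} gives \eqref{eq:Psi}. The choice $z=u$ yields $\Psi\ge0$, and the choice $z=x$ yields
\[
\|w-x\|^2=\|u-x\|^2+2\ip{d}{u-x}+\|d\|^2\le\|u-x\|^2+2\ip{a}{u-x}+\|d\|^2+2\Psi.
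\]
It remains to show that $\|d\|^2+2\Psi\le\nu_*\|a\|^2$. If $a=0$, then $\Psi\ge0$ forces $d=0$. Otherwise, by homogeneity, let $\|a\|=1$. The pair $(\tau,m):=(\ip{a}{d},\|d\|^2)$ lies in the compact convex set given by $m\ge\tau^2$ and $\gamma+\theta+(1-2\theta)\tau-\sigma m\ge0$. All extreme points of this set satisfy $m=\tau^2$. Since $m+2\Psi$ is affine in $(\tau,m)$, it is at most $\nu_*$.
\end{proof}

\begin{remark}\label{re:nu}
Let $\theta\le1/2$. We have
\[
\tau^2+2\psi(\tau)=1+2\gamma+2\lambda\tau^2-(1-2\theta)(1-\tau)^2,
\]
which is nondecreasing on $[0,1]$. Also $\psi(|\tau|)\ge\psi(\tau)$ and $\psi(1)\ge0$. Hence the maximum in \eqref{eq:nu} is attained at some $\tau_*\ge1$. Since $\tau_*^2\le\nu_*$, the display gives $\nu_*\le(1+2\gamma)/(1-2\lambda)$ when $\lambda<1/2$. For example, $\gamma=\theta=0$ gives $\nu_*=(1-\lambda)^{-2}$.
\end{remark}

Let $\varphi_k$ be the tolerance with parameters $\gamma_k,\theta_k,\lambda_k,\omega_k$, and put $\sigma_k:=1-\theta_k-\lambda_k$.

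\begin{algo}[Subgradient-InexP method]\label{alg:1}\leavevmode
\begin{description}
\item[Step 0.] Choose $x_0\in C$ and set $k=0$.
\item[Step 1.] Stop if $0\in\partial f(x_k)$. Otherwise pick $0\ne s_k\in\partial_{\epsilon_k}f(x_k)$ and $t_k>0$, set $v_k:=x_k-t_ks_k$, and pick any $x_{k+1}\in\PC(\varphi_k,x_k,v_k)$.
\item[Step 2.] Increase $k$ by one and return to Step 1.
\end{description}
\end{algo}

\begin{Rule}[Exogenous stepsize]\label{ru:1}
The sequence $\{\alpha_k\}$ satisfies \eqref{eq:alpha}, the nonnegative sequence $\{\epsilon_k\}$ is bounded, and $t_k:=\alpha_k/\max\{1,\|s_k\|\}$.
\end{Rule}

\begin{Rule}[Polyak's stepsize]\label{ru:2}
Here $\Omega^*\ne\varnothing$, and the method also stops if $f(x_k)=f^*$. Given $\mu\ge0$ and $0<\underline\beta\le\beta_k\le\bar\beta$, require $0\le\epsilon_k\le\mu\beta_k[f(x_k)-f^*]$, and set $t_k:=\beta_k[f(x_k)-f^*]/\|s_k\|^2$.
\end{Rule}

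The method stops only at a solution. We therefore consider only infinite sequences generated by it, which we call \emph{runs}.

\section{Analysis of the Subgradient-InexP method}\label{sec:an}

\subsection{Analysis with exogenous stepsize}

In this subsection Rule~\ref{ru:1} is in force, so $t_k\le\alpha_k$ and $t_k\|s_k\|\le\alpha_k$. We say that $\{x_k\}$ has the \emph{convergence property} if $\liminf_kf(x_k)=f^*$ and, whenever $\Omega^*\ne\varnothing$, the sequence converges to a point of $\Omega^*$ and
\[
\min_{k<N}f(x_k)-f^*=o(1/T_N).
\]
Let $\Omega$ be the set of $x\in C$ such that $f(x)\le f(x_k)$ for all large $k$. We first isolate the standard part of the argument; compare \cite{AIS,AFP}. It does not depend on how $x_{k+1}\in C$ is chosen.

\begin{lemma}\label{le:close}
Suppose that, for every $x\in\Omega$, the sequence $\{x_k\}$ is bounded, $\sum t_k[f(x_k)-f(x)]<\infty$, and $x_k\to x$ if $x$ is a cluster point. Then $\{x_k\}$ has the convergence property.
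\end{lemma}

\begin{proof}
If $x\in\Omega$, then $\{s_k\}$ is bounded, so $\sum\alpha_k[f(x_k)-f(x)]<\infty$ and $\liminf_kf(x_k)=f(x)$. A point $x\in C$ with $f(x)<\liminf_kf(x_k)$ would belong to $\Omega$ and contradict this. Thus $\liminf_kf(x_k)=f^*$.

Let $\Omega^*\ne\varnothing$. Since $\Omega^*\subset\Omega$, the sequence is bounded. It therefore has a cluster point in $\Omega^*$, and it converges to that point. Finally, for $m<N$,
\[
(T_N-T_m)\min_{k<N}[f(x_k)-f^*]\le\sum_{k\ge m}\alpha_k[f(x_k)-f^*].
\]
Let $N\to\infty$ and then $m\to\infty$.
\end{proof}

Put $q_k:=v_k-x_{k+1}$. The next two results use only the following property of the projections, where $c>0$ and $e_k,\omega_k\ge0$:
\begin{equation}\label{eq:H}
\ip{q_k}{z-x_{k+1}}\le E_k:=e_k+c\,\omega_k\|q_k\|\qquad\forall z\in C,\quad k\ge0.
\end{equation}
The bound in the next lemma does not depend on the number of iterations in the block.

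\begin{lemma}\label{le:block}
Assume \eqref{eq:H}, and let $z_0$ have depth $r_0>0$. Let $i<j$ and $0<h\le r_0/(2c)$ satisfy $T_j-T_i\le h$, and $\omega_k\le h$ for $i\le k<j$. Then
\[
\sum_{k=i}^{j-1}E_k\le\Big(\frac{4c^2}{r_0^2}\|x_i-z_0\|^2+4c+3\Big)h^2+4\sum_{k=i}^{j-1}e_k.
\]
\end{lemma}

\begin{proof}
Put $r:=2ch\le r_0$. By convexity, $y:=x_i+(r/r_0)(z_0-x_i)$ has depth $r$. Let $M:=\max_{i\le k\le j}\|x_k-y\|$. For $i\le k<j$, Lemma~\ref{le:deep}, with $c\,\omega_k$ in place of $\omega$, gives
\[
\|x_{k+1}-y\|^2+2E_k\le\|x_k-y\|^2+2\alpha_kM+\alpha_k^2+4e_k+2r\alpha_k.
\]
Set $S:=\|x_i-y\|^2+(1+4c)h^2+4\sum_{k=i}^{j-1}e_k$. Summing, we obtain
\[
\|x_l-y\|^2+2\sum_{k=i}^{l-1}E_k\le S+2hM\le S+\tfrac12M^2+2h^2,\qquad i\le l\le j.
\]
Maximizing over $l$ shows that $M^2\le2S+4h^2$. The case $l=j$ then gives $\sum_{k=i}^{j-1}E_k\le S+2h^2$, which is the assertion.
\end{proof}

\begin{proposition}\label{pr:suff}
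Assume \eqref{eq:H}, $\sum(e_k+\alpha_k\epsilon_k)<\infty$ and $\A(\{\omega_k\})<\infty$. Then $\{x_k\}$ has the convergence property.
\end{proposition}

\begin{proof}
Let $x\in\Omega$. By \eqref{eq:id}, \eqref{eq:H} and the definition of $\partial_{\epsilon_k}f$,
\begin{equation}\label{eq:fejer}
\|x_{k+1}-x\|^2\le\|x_k-x\|^2-2t_k[f(x_k)-f(x)]+2\alpha_k\epsilon_k+\alpha_k^2+2E_k.
\end{equation}
Fix a point $z_0$ of depth $r_0>0$, take $k_m$ and $h_m$ from Lemma~\ref{le:area}(ii), and put $U_m:=\|x_{k_m}-x\|^2$. Since $h_m\to0$, Lemma~\ref{le:block} applies to the block $I_m:=\{k_m,\dots,k_{m+1}-1\}$ for all large $m$. Using $\|x_{k_m}-z_0\|^2\le2U_m+2\|x-z_0\|^2$, we find a constant $B$ such that, for these $m$,
\begin{equation}\label{eq:blocksum}
\sum_{k\in I_m}E_k\le Bh_m^2(1+U_m)+4\sum_{k\in I_m}e_k.
\end{equation}
Summing \eqref{eq:fejer} over $I_m$ now gives, for large $m$,
\[
U_{m+1}\le(1+2Bh_m^2)U_m+2Bh_m^2+\sum_{k\in I_m}(2\alpha_k\epsilon_k+\alpha_k^2+8e_k).
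\]
By Lemma~\ref{le:RS}, $\{U_m\}$ is bounded. Hence \eqref{eq:blocksum} implies $\sum E_k<\infty$. Applying Lemma~\ref{le:RS} to \eqref{eq:fejer}, we see that $\|x_k-x\|$ converges and $\sum t_k[f(x_k)-f(x)]<\infty$. Lemma~\ref{le:close} completes the proof.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
Fix sequences $\{\alpha_k\}$, $\{\epsilon_k\}$ as in Rule~\ref{ru:1}, and forcing parameters with $\sup_k(\theta_k+\lambda_k)<1$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\sum\alpha_k\epsilon_k<\infty$, $\ \sum\gamma_k\alpha_k^2<\infty$, and $\A(\{\omega_k\})<\infty$.
\item[(b)] For all $n$, $f$ and $C$, every run of Algorithm~\ref{alg:1} has the convergence property.
\item[(c)] Every run converges for the problem with $C=[0,1]^2$ and $f(\xi,\zeta)=\zeta+\dist(\xi,[0,1])$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a), and put $\underline\sigma:=\inf_k\sigma_k>0$. By Lemma~\ref{le:size}, condition \eqref{eq:H} holds with $e_k=8(1+\gamma_k)\alpha_k^2/\underline\sigma^2$ and $c=5/\underline\sigma$. Proposition~\ref{pr:suff} gives (b). Clearly (b) implies (c).

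Suppose that (a) fails. We construct a divergent run for the problem in (c), starting at the origin. The stopping test never holds, and $(0,1)\in\partial f(x)$ for all $x\in C$. In each of the three cases below, we can move the first coordinate in either direction within $[0,1]$, by amounts whose sum diverges. We move it toward $1$ until it gets there, then toward $0$, and so on. The run then does not converge.

\emph{Case 1: $\sum\alpha_k\epsilon_k=\infty$.} Put $\epsilon_k':=\min\{1,\epsilon_k\}$. Since $\{\epsilon_k\}$ is bounded, $\sum\alpha_k\epsilon_k'=\infty$. At $x_k=(\xi,0)$ both vectors $(\pm\epsilon_k',1)$ are $\epsilon_k$-subgradients, because $|\xi'-\xi|\le1+\dist(\xi',[0,1])$ for all $\xi'\in\R$. With the exact projection, the next iterate stays on the bottom edge. It moves by at least $\alpha_k\epsilon_k'/\sqrt2$ or reaches the endpoint.

\emph{Case 2: $\sum\gamma_k\alpha_k^2=\infty$.} At $x_k=(\xi,0)$ take $s_k=(0,1)$, so that $v_k=(\xi,-\alpha_k)$. For $w=(\xi',0)\in C$ and $z\in C$ we have $\ip{v_k-w}{z-w}\le|\xi'-\xi|$. Hence $w$ is accepted whenever $|\xi'-\xi|\le\gamma_k\alpha_k^2$.

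\emph{Case 3: $\A(\{\omega_k\})=\infty$.} Take $K$ and $J_k$ from Lemma~\ref{le:area}(iii), and always use $s_k=(0,1)$. Let $k\in K$ and $x_k=(\xi,0)$. Every $w=(\xi',J_k)\in C$ with $|\xi'-\xi|\le J_k^2$ is accepted, since for $z\in C$,
\[
\ip{v_k-w}{z-w}\le J_k^2+(\alpha_k+J_k)J_k\le2J_k(\alpha_k+J_k)\le\omega_k\|v_k-w\|.
\]
For $k\notin K$ use the exact projection. It keeps the first coordinate and lowers the second by $\alpha_k$, or to zero. The next index $k'\in K$ satisfies $T_{k'}-T_{k+1}\ge J_k$, so $x_{k'}$ is again on the bottom edge. The permitted horizontal moves add up to $\sum_KJ_k^2=\infty$.
\end{proof}

The hypotheses of \cite[Theorem~7]{AFP} imply (a) with $\omega_k=0$, so that result is contained in Theorem~\ref{th:main}.

\begin{remark}
Finite dimension is essential. In $\ell^2$, with basis $\mathbf e_0,\mathbf e_1,\dots$, let $C$ be the nonnegative cone and $f(x)=\ip{\mathbf e_0}{x}$. The sequence $x_0=0$, $x_{k+1}=x_k+\omega_k\mathbf e_{k+1}$ is a run, because $\ip{q_k}{z-x_{k+1}}\le\omega_k^2\le\omega_k\|q_k\|$ for $z\in C$. It is unbounded whenever $\sum\omega_k^2=\infty$. This includes $\alpha_k=1/(k+1)$ and $\omega_k=1/\log^2(k+2)$, for which the area is finite.
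\end{remark}

For the original tolerance \eqref{eq:old}, the same argument lets $\theta_k+\lambda_k$ tend to $1$.

\begin{theorem}\label{th:old}
Let $\omega_k=0$ and $\sigma_k>0$ for all $k$, let $\{\gamma_k\}$ be bounded, and let $\sum\alpha_k\epsilon_k<\infty$. If $\A(\{\alpha_k/\sigma_k\})<\infty$, then every run has the convergence property. In particular, this holds in each of the following cases:
\begin{enumerate}
\item[(i)] $\inf_k\sigma_k>0$;
\item[(ii)] $\{\alpha_k/\sigma_k\}$ is nonincreasing and $\sum\alpha_k^2/\sigma_k<\infty$;
\item[(iii)] $\alpha_k=(k+1)^{-p}$ and $\sigma_k=(k+1)^{-\ell}$, with $1/2<p\le1$ and $0\le\ell<2p-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma_k\le\bar\gamma$ for all $k$. The second inequality of Lemma~\ref{le:size} gives $\|q_k\|\le\sqrt{3(1+\bar\gamma)}\,\alpha_k/\sigma_k$. The first then gives
\[
\varphi_k(x_k,v_k,x_{k+1})\le2(1+\bar\gamma)\alpha_k^2+2\sqrt{3(1+\bar\gamma)}\,\frac{\alpha_k}{\sigma_k}\|q_k\|.
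\]
This is \eqref{eq:H} with $\alpha_k/\sigma_k$ in place of $\omega_k$, so Proposition~\ref{pr:suff} applies. Cases (i) and (ii) follow from Lemma~\ref{le:area}(i), and (iii) is an instance of (ii).
\end{proof}

Next we sharpen the iteration-complexity bound of \cite[Theorem~8]{AFP}. We state it for constant forcing parameters, which also covers smaller variable ones.

\begin{theorem}\label{th:compl}
Let the forcing parameters be constant, with $\omega=0$ and $\theta+\lambda<1$. Let $\epsilon_k\le\mu\alpha_k$, $\rho:=\nu_*+2\mu$ and $x_*\in\Omega^*$. Then, for all $N\ge1$,
\begin{equation}\label{eq:compl}
\min_{k<N}f(x_k)-f^*\le\Gamma_N\,\frac{\|x_0-x_*\|^2+\rho\sum_{k<N}\alpha_k^2}{2T_N},\qquad\Gamma_N:=\max_{k<N}\max\{1,\|s_k\|\}.
\end{equation}
\end{theorem}

\begin{proof}
For any stepsize, Lemma~\ref{le:nu} gives
\begin{equation}\label{eq:sharp}
\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-2t_k[f(x_k)-f^*-\epsilon_k]+\nu_*t_k^2\|s_k\|^2.
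\end{equation}
Here $2t_k\epsilon_k+\nu_*t_k^2\|s_k\|^2\le\rho\alpha_k^2$ and $t_k\ge\alpha_k/\Gamma_N$ for $k<N$. Sum over these $k$.
\end{proof}

\subsection{Analysis with Polyak's stepsize}

The next result at least doubles the range of $\bar\beta$ in \cite[Theorem~10]{AFP}.

\begin{theorem}\label{th:polyak}
Let the forcing parameters be constant, with $\omega=0$ and $\theta+\lambda<1$. Use Rule~\ref{ru:2} with $\bar\beta<2/\rho$, where $\rho=\nu_*+2\mu$. Then every run converges to a point of $\Omega^*$. Moreover, $G:=\sup_k\|s_k\|$ is finite, and
\[
\min_{k<N}f(x_k)-f^*\le\frac{G\,\dist(x_0,\Omega^*)}{\sqrt{\underline\beta(2-\rho\bar\beta)N}}\qquad\forall N\ge1.
\]
\end{theorem}

\begin{proof}
For every $x_*\in\Omega^*$, Rule~\ref{ru:2} and \eqref{eq:sharp} give
\[
\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-\beta_k(2-\rho\beta_k)\frac{[f(x_k)-f^*]^2}{\|s_k\|^2}.
\]
Thus $\{x_k\}$ is bounded, and hence so are $\{\epsilon_k\}$ and $\{s_k\}$. Summation gives the stated bound and $f(x_k)\to f^*$. Any cluster point is therefore a solution. The distance to it is nonincreasing, so it is the limit.
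\end{proof}

\subsection{Analysis with a retained residual}

Definition~\ref{def:proj} restricts the direction of the error as well as its size. Suppose that we only know that $x_{k+1}$ is within a prescribed distance of $P_C(v_k)$. The construction in Case~2 of Theorem~\ref{th:main} shows that these distances must then be summable to guarantee convergence. One additional term in the recursion removes this obstacle.

\begin{algo}[Retained residual]\label{alg:2}
Use Rule~\ref{ru:1} with $\alpha_k\le1$, and start from $y_0=x_0\in C$. For $k=0,1,\dots$, pick $s_k\in\partial_{\epsilon_k}f(x_k)$, set
\[
y_{k+1}:=x_k-t_ks_k+(1-\alpha_k)(y_k-x_k),
\]
and pick an approximation $x_{k+1}\in C$ of $P_C(y_{k+1})$.
\end{algo}

Write $p_k:=P_C(y_k)$ and $\delta_k:=\|x_k-p_k\|$. For $x\in C$, let
\[
V_k(x):=\tfrac12\|y_k-x\|^2-\tfrac12\dist(y_k,C)^2=\tfrac12\|p_k-x\|^2+\ip{y_k-p_k}{p_k-x}.
\]

\begin{lemma}\label{le:V}
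For all $k\ge0$ and $x\in C$, we have $\|y_{k+1}-y_k\|\le\alpha_k(2+\delta_k)$ and
\begin{gather}
\tfrac12\|p_k-x\|^2\le V_k(x)\le\tfrac12\|p_k-x\|^2+\|p_k-x\|,\label{eq:V1}\\
V_{k+1}(x)\le V_k(x)+\ip{p_k-x}{y_{k+1}-y_k}+\tfrac12\|y_{k+1}-y_k\|^2.\label{eq:V2}
\end{gather}
\end{lemma}

\begin{proof}
Comparing $y_{k+1}$ with $(1-\alpha_k)p_k+\alpha_kx_k\in C$ gives $\|y_{k+1}-p_{k+1}\|\le(1-\alpha_k)\|y_k-p_k\|+\alpha_k$. By induction, $\|y_k-p_k\|\le1$. Together with $\ip{y_k-p_k}{p_k-x}\ge0$, this proves \eqref{eq:V1}. It also gives the first assertion, since
\begin{equation}\label{eq:dy}
y_{k+1}-y_k=-\alpha_k(y_k-p_k)-\alpha_k(p_k-x_k)-t_ks_k.
\end{equation}
Finally, $y\mapsto\frac12\|y-x\|^2-\frac12\dist(y,C)^2$ has the $1$-Lipschitz gradient $P_C(y)-x$. This gives \eqref{eq:V2}.
\end{proof}

\begin{theorem}\label{th:res}
If $\delta_k\to0$ and $\sum\alpha_k(\epsilon_k+\delta_k)<\infty$, then the sequence $\{x_k\}$ of Algorithm~\ref{alg:2} has the convergence property.
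\end{theorem}

\begin{proof}
Let $x\in\Omega$. By \eqref{eq:dy}, the inequality $\ip{y_k-p_k}{p_k-x}\ge0$ and the definition of $\partial_{\epsilon_k}f$,
\[
\ip{p_k-x}{y_{k+1}-y_k}\le\alpha_k\delta_k\|p_k-x\|-t_k[f(x_k)-f(x)]+\alpha_k(\epsilon_k+\delta_k).
\]
By \eqref{eq:V1}, $\|p_k-x\|\le1+V_k(x)$. Hence \eqref{eq:V2} yields
\[
V_{k+1}(x)\le(1+\alpha_k\delta_k)V_k(x)-t_k[f(x_k)-f(x)]+\alpha_k(\epsilon_k+2\delta_k)+\tfrac12\alpha_k^2(2+\delta_k)^2.
\]
By Lemma~\ref{le:RS}, $V_k(x)$ converges and $\sum t_k[f(x_k)-f(x)]<\infty$. By \eqref{eq:V1} and $\delta_k\to0$, the sequence $\{x_k\}$ is bounded. If $x$ is a cluster point, the upper bound in \eqref{eq:V1} shows that $V_k(x)\to0$, and the lower bound then gives $x_k\to x$. Apply Lemma~\ref{le:close}.
\end{proof}

\section{Inner procedures and examples}\label{sec:ex}

\subsection{One Frank--Wolfe step as an approximate projection}

In \cite{AFP}, the Frank--Wolfe algorithm is run at every iteration until \eqref{eq:old} holds. Algorithm~\ref{alg:2} needs no inner loop.

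\begin{corollary}\label{co:fw}
Let $\sum\alpha_k\epsilon_k<\infty$. The sequence $\{x_k\}$ of Algorithm~\ref{alg:2} has the convergence property in each of the following cases.
\begin{enumerate}
\item[(i)] For some $\kappa\in[0,1)$, $\|x_{k+1}-p_{k+1}\|\le\kappa\|x_k-p_{k+1}\|$ for all $k$.
\item[(ii)] The set $C$ is compact, $\sum\alpha_k^{4/3}<\infty$, and $x_{k+1}$ is the point of the segment $[x_k,z_k]$ nearest to $y_{k+1}$, where $z_k$ minimizes $\ip{x_k-y_{k+1}}{\cdot}$ over $C$.
\end{enumerate}
\end{corollary}

\begin{proof}
We check the hypotheses of Theorem~\ref{th:res}.

(i) Fix $\kappa'\in(\kappa,1)$. By Lemma~\ref{le:V} and the nonexpansiveness of $P_C$, for large $k$,
\[
\delta_{k+1}\le\kappa[\delta_k+\alpha_k(2+\delta_k)]\le\kappa'\delta_k+2\alpha_k.
\]
By convexity of the square, $\delta_{k+1}^2\le\kappa'\delta_k^2+4\alpha_k^2/(1-\kappa')$. Hence $\sum\delta_k^2<\infty$, so $\delta_k\to0$ and $\sum\alpha_k\delta_k<\infty$.

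(ii) Let $D$ be the diameter of $C$, and put $B:=(1+D)^2$, $g_k:=V_k(x_k)$ and $\tilde g_k:=V_{k+1}(x_k)$. Since $\delta_k\le D$, Lemma~\ref{le:V} gives $g_k\ge\delta_k^2/2$, $\tilde g_k\le B$ and
\[
\tilde g_k\le g_k+(2+D)\alpha_k\delta_k+\tfrac12(2+D)^2\alpha_k^2.
\]
The convex quadratic $V_{k+1}$ has gradient $x-y_{k+1}$ and vanishes at $p_{k+1}\in C$. Therefore $\ip{x_k-y_{k+1}}{z_k-x_k}\le-\tilde g_k$, and $g_{k+1}\le(1-\tau)\tilde g_k+\tau^2B/2$ for every $\tau\in[0,1]$. The choice $\tau=\tilde g_k/B$ gives $g_{k+1}\le\tilde g_k-\tilde g_k^2/(2B)$. In particular $\tilde g_k\ge g_{k+1}\ge\delta_{k+1}^2/2$, and so
\[
g_{k+1}+\frac{\delta_{k+1}^4}{8B}\le g_k+(2+D)\alpha_k\delta_k+\tfrac12(2+D)^2\alpha_k^2.
\]
Sum these inequalities, recalling that $g_0=\delta_0=0$. By H\"older's inequality, $S_N:=\sum_{k\le N}\delta_k^4$ satisfies $S_N\le B'(1+S_N^{1/4})$ with $B'$ independent of $N$. Thus $\sum\delta_k^4<\infty$. It follows that $\delta_k\to0$ and, again by H\"older's inequality, $\sum\alpha_k\delta_k<\infty$.
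\end{proof}

\subsection{Examples}

All examples below concern Algorithm~\ref{alg:1} with $\omega_k=0$, that is, the method of \cite{AFP}. The first shows that the condition $\theta+\lambda<1$ is necessary.

\begin{proposition}\label{ex:one}
Let the forcing parameters be constant, with $\theta+\lambda\ge1$. For every sequence satisfying \eqref{eq:alpha}, there is a problem on $C=[0,1]$ with a divergent run under Rule~\ref{ru:1} and $\epsilon_k=0$.
\end{proposition}

\begin{proof}
By decreasing the parameters, we may assume that $\gamma=0$ and $\theta+\lambda=1$.

If $\theta\ge1/2$, let $f(x)=x$. At $x_k=0$ the point $w=1$ is accepted, because $1+\alpha_k\le\theta(1+\alpha_k)^2+\lambda$. Exact projections then bring the iterates back to $0$, and we repeat.

If $\theta<1/2$, let $f(x)=|x-1/2|$. At $x_k=0$ the point $w=1$ is the exact projection if $\alpha_k\ge1$. Otherwise it is accepted because $1-\alpha_k\le\theta(1-\alpha_k)^2+\lambda$. By symmetry, the run can alternate between $0$ and $1$.
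\end{proof}

The second example shows that the exponent in Theorem~\ref{th:old}(iii) is critical.

\begin{proposition}\label{ex:exp}
Let $\alpha_k=(k+1)^{-p}$, $\theta_k=1-(k+1)^{-\ell}$ and $\gamma_k=\lambda_k=\epsilon_k=0$. Suppose that $1/2<p<1$ and $\ell>2p-1$, or that $p=1$ and $\ell\ge1$. Then there is a problem on $C=[0,1]^2$ with a divergent run under Rule~\ref{ru:1}.
\end{proposition}

\begin{proof}
If $x_k=(\xi,0)$ and $s_k=(0,1)$, the \emph{jump} to $(\xi,J)\in C$ is accepted when $(\alpha_k+J)J\le\theta_k(\alpha_k+J)^2$, that is, when $J\le\theta_k\alpha_k/\sigma_k$. For $p=1$ this allows $J=1/2$ at every $k\ge1$. We then take $f(\xi,\zeta)=\zeta$ and alternate jumps with returns to the bottom edge by exact projections.

Let $p<1$. By decreasing $\ell$, we may assume that $2p-1<\ell<p$. For integers $N_j$, $j\ge1$, put $W_j:=\{N_j,\dots,2N_j-1\}$ and $J_j:=(2N_j)^{\ell-p}/2$. Since $0<\ell<p$ and $1+\ell-2p>0$, we can let $N_j$ grow so fast that the windows $W_j$ are disjoint and
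\[
J_{j+1}\le\frac{J_j}{100},\qquad\alpha_k\le J_j\le\frac{\theta_k\alpha_k}{\sigma_k}\quad(k\in W_j),\qquad J_j\sum_{k\in W_j}\alpha_k\ge200\cdot2^j.
\]
Let $\pi_j(\xi):=\xi$ for even $j$ and $\pi_j(\xi):=1-\xi$ for odd $j$. Define the finite convex function
\[
f(\xi,\zeta):=\zeta+\sum_{j\ge1}2^{-j}\max\Big\{0,\ \zeta-\frac{J_j}{4}\big(1+\pi_j(\xi)\big)\Big\}.
\]
It has no unconstrained minimizer, so the method never stops. As $s_k$ we take $(0,1)$ plus the gradients of the terms of the series that are positive at $x_k$. The second component of $s_k$ lies in $[1,2]$, and $\alpha_k/3\le t_k\le\alpha_k$. On the bottom edge $s_k=(0,1)$, so an exact projection leaves the iterate fixed there.

An \emph{excursion} in $W_j$ is a jump to height $J_j$, followed by exact projections until the bottom edge is reached. During the descent the stepsizes $t_k$ add up to at most $2J_j$. Those used at heights above $J_j/2$ add up to at least $J_j/4$. The numbers $\alpha_k$ of the whole excursion add up to at most $7J_j$.

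Put $m_j:=2^{-j}J_j/4$. During the descent, the terms with index less than $j$ vanish. The $j$th term is positive above height $J_j/2$, and whenever it is positive it contributes $t_km_j$ to the change of $\pi_j(\xi)$. The later terms contribute at most $t_km_j/100$ in absolute value. Projection at the side $\pi_j(\xi)=0$ can only increase $\pi_j(\xi)$. Hence an excursion either reaches $\pi_j(\xi)=1$ or increases $\pi_j(\xi)$ by at least
\[
m_jJ_j\Big(\frac14-\frac1{50}\Big)\ge\frac{m_jJ_j}{5}.
\]
The value $1$ is therefore reached within $6/(m_jJ_j)$ excursions. Their numbers $\alpha_k$ add up to at most $42/m_j=168\cdot2^j/J_j$, so they fit in $W_j$. We start on the bottom edge, perform these excursions in each window, and stay fixed at all other times. Then $\xi$ takes each of the values $0$ and $1$ infinitely often.
\end{proof}

For instance, let $\alpha_k=1/(k+1)$ and $\gamma_k=\lambda_k=\epsilon_k=0$. The convergence property holds for $\theta_k=1-\log^2(k+2)/(k+1)$, by Theorem~\ref{th:old}(ii), and it can fail for $\theta_k=1-1/(k+1)$.

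The last example shows that the constant $\rho$ is optimal.

\begin{proposition}\label{ex:cycle}
Let $\gamma,\theta,\lambda,\mu\ge0$ with $\theta\le1/2$ and $\theta+\lambda<1$, and let $\rho=\nu_*+2\mu$.
\begin{enumerate}
\item[(i)] For every $\beta>2/\rho$, there is a problem in $\R^2$ and a run under Rule~\ref{ru:2} with $\beta_k=\beta$ that alternates between two nonoptimal points.
\item[(ii)] The bound \eqref{eq:compl} is false if $\rho$ is replaced by a smaller constant.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\beta>2/\rho$, and take $\tau_*\ge1$ from Remark~\ref{re:nu}. The strictly concave function $\psi$ is nonnegative at $0$ and $\tau_*$, so it is positive between them. Choose $\tau\in(0,\tau_*)$ so close to $\tau_*$ that
\begin{equation}\label{eq:tau}
\psi(\tau)>0,\qquad\tau^2+2\psi(\tau)+2\mu>2/\beta.
\end{equation}
Put $F:=2/(\beta\tau)$. For $X>0$, define
\[
u_\pm:=(X,\pm1),\qquad g_\pm:=\Big(\frac{F-1}{X},\pm1\Big),\qquad s_\pm:=\Big(\frac{F-1-\mu\beta F}{X},\pm1\Big).
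\]
Let $C$ be the triangle with vertices $0,u_+,u_-$. Let $f$ be the maximum of $0$ and the four linear functions $\ip{g_\pm}{\cdot}$, $\ip{s_\pm}{\cdot}$. Then $f^*=0$, $f(u_\pm)=F$ and $s_\pm\in\partial_{\mu\beta F}f(u_\pm)$.

Let $t:=\beta F/\|s_+\|^i$ with $i\in\{1,2\}$. We claim that $u_-\in\PC(\varphi,u_+,u_+-ts_+)$ for large $X$. It suffices to test the three vertices $z$ of $C$. For $z=u_-$ the inequality in Definition~\ref{def:proj} is trivial. For the other two we use \eqref{eq:Psi}, with $d=(0,-2)$ and $a=-ts_+$. As $X\to\infty$, we have $a\to(0,-2/\tau)$ and $\Psi\to4\psi(\tau)/\tau^2>0$. This settles $z=u_+$. For $z=0$,
\[
\ip{a-d}{-u_+}=tF(1-\mu\beta)-2\ \longrightarrow\ \frac4{\tau^2}\Big(\frac1\beta-\mu-\frac{\tau^2}2\Big)<\frac{4\psi(\tau)}{\tau^2},
\]
by \eqref{eq:tau}. This proves the claim. By symmetry, the method can alternate between $u_+$ and $u_-$ with stepsize $t$.

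For $i=2$ this is a run under Rule~\ref{ru:2}, which proves (i). For $i=1$, the first $N$ iterations obey Rule~\ref{ru:1} with $\alpha_k=\beta F$ and $\epsilon_k=\mu\alpha_k$, and the later $\alpha_k$ can be chosen to satisfy \eqref{eq:alpha}. Suppose that \eqref{eq:compl} holds with some $\rho'\in(0,\rho)$, and take $\beta\in(2/\rho,2/\rho')$. Letting $N\to\infty$ gives $F\le\|s_+\|\rho'\beta F/2$. This is false for large $X$, since $\|s_+\|\to1$.
\end{proof}

\section{Conclusions}\label{sec:con}

When $\theta_k+\lambda_k$ stays away from $1$, Theorem~\ref{th:main} describes exactly the tolerances under which the Subgradient-InexP method with exogenous stepsizes converges. They are much larger than an iteration-by-iteration analysis suggests, because large errors limit their own frequency in finite dimension. Retaining the residual also removes the restriction on the direction of the errors.

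Some cases remain open. When $\theta_k+\lambda_k\to1$, we have found the critical exponent but not a necessary and sufficient condition. For $\theta>1/2$, we have not shown that $\nu_*$ is optimal, and we have not decided the endpoint $\beta=2/\rho$ in general. We have also not studied the dynamic stepsize rule of \cite{AFP}.

\begin{thebibliography}{99}
\small
\bibitem{AFP} A.~A. Aguiar, O.~P. Ferreira and L.~F. Prudente. Subgradient method with feasible inexact projections for constrained convex optimization problems. arXiv:2006.08770, 2020.
\bibitem{AFP2} A.~A. Aguiar, O.~P. Ferreira and L.~F. Prudente. Inexact gradient projection method with relative error tolerance. arXiv:2101.11146, 2021.
\bibitem{AIS} Ya.~I. Alber, A.~N. Iusem and M.~V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. \emph{Math. Program.} 81:23--35, 1998.
\bibitem{AN} K. Asgari and M.~J. Neely. Projection-free non-smooth convex programming. arXiv:2208.05127.
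\bibitem{BCP} J. Bolte, C.~W. Combettes and E. Pauwels. The iterates of the Frank--Wolfe algorithm may not converge. \emph{Math. Oper. Res.} 49, 2024.
\bibitem{Cepa} E. C\'epa. Probl\`eme de Skorohod multivoque. \emph{Ann. Probab.} 26:500--532, 1998.
\bibitem{CL} R. Correa and C. Lemar\'echal. Convergence of some algorithms for convex minimization. \emph{Math. Program.} 62:261--275, 1993.
\bibitem{HK} E. Hazan and S. Kale. Projection-free online learning. arXiv:1206.4657, 2012.
\bibitem{JKM} A. Juditsky, J. Kwon and \'E. Moulines. Unifying mirror descent and dual averaging. arXiv:1910.13742, 2019.
\bibitem{Kiwiel} K.~C. Kiwiel. Convergence of approximate and incremental subgradient methods for convex optimization. \emph{SIAM J. Optim.} 14:807--840, 2004.
\bibitem{LPT} D.~A. Lorenz, M.~E. Pfetsch and A.~M. Tillmann. An infeasible-point subgradient method using adaptive approximate projections. arXiv:1104.5351, 2011.
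\bibitem{MQ} A. Milzarek and J. Qiu. Convergence of a normal map-based Prox-SGD method under the KL inequality. Preprint, 2023.
\bibitem{Nesterov} Yu. Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.} 120:221--259, 2009.
\bibitem{Polyak} B.~T. Polyak. Minimization of unsmooth functionals. \emph{USSR Comput. Math. Math. Phys.} 9:14--29, 1969.
\bibitem{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.
\bibitem{Robinson} S.~M. Robinson. Normal maps induced by linear transformations. \emph{Math. Oper. Res.} 17:691--714, 1992.
\bibitem{Shor} N.~Z. Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.
\bibitem{Tanaka} H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9:163--177, 1979.
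\bibitem{TJNO} K.~K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method. arXiv:2010.01848, 2020.
\end{thebibliography}

\end{document}
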